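# Which graph Laplacians survive folding? A critical normalization and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin, Que, Wang and Zhou argued that creasing a manifold should leave the limiting spectrum of its graph Laplacian unchanged. We determine how far this principle extends for the $\alpha$-normalized Gaussian Laplacians. This family contains the random walk Laplacian ($\alpha=0$) and the density-free diffusion map ($\alpha=1$).

A *folding* is an injective map into a Euclidean space that preserves the lengths of curves. Consider a compact manifold of dimension $d\ge2$ with a density bounded above and below. We prove that the eigenvalues converge to their intrinsic values for every folding if and only if $\alpha=1/2$ and $d\le5$. In all other cases, one folding, of high codimension and smooth except at a single point, sends every eigenvalue to zero with the bandwidth.

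The critical dimension comes from a sharp bound on the negative moments of the normalized degree, valid for every finite measure on Euclidean space. We also show that doubly stochastic normalization is invariant under all foldings in every dimension.

## 1. Introduction

A graph Laplacian is computed from distances in the ambient space, but it is meant to recover the intrinsic geometry of the data. For a smooth embedding the two kinds of distance agree to first order at small scales. Near a singularity they do not.

Belkin, Que, Wang and Zhou (2012) showed that along a sharp edge the graph Laplacian with bandwidth $t$ is of order $1/\sqrt t$. They nevertheless conjectured, from a formal argument and an experiment with a folded rectangle, that a singular manifold isometric to a smooth one has the same limiting spectrum. They worked with the unnormalized operator and pointed out that their analysis extends to the normalized ones.

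This paper asks whether isometry alone is enough for the normalized operators. The answer depends on both the normalization and the dimension.

**Related work.** The $\alpha$-normalizations are due to Coifman and Lafon (2006). Pointwise asymptotics at singular points were extended by Pal and Tewodrose (2025). Spectral convergence is known for glued manifolds (Lu, 2019) and for manifolds with nondegenerate intersections (Bungert and Slepčev, 2025).

The closest result is that of Aino (2021), who obtains spectral convergence with rates for a class of nonsmooth isometric embeddings in which intrinsic and ambient distances are comparable. Divol (2026) controls the sampling error for the $\alpha=1/2$ weights under coarse doubling and Poincaré conditions. We assume neither comparability of distances nor doubling of ambient balls. Doubly stochastic Laplacians on smooth spaces were studied by Marshall and Coifman (2019) and by Wormell and Reich (2021).

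Several ingredients of the proofs are borrowed. The variational scheme and the comparison with finite samples follow García Trillos and Slepčev (2018). Compactness under integrability of an inverse weight to a power above $d/2$ is classical for degenerate elliptic equations (Trudinger, 1971), and appears for random conductances in Flegel, Heida and Slowik (2019). Our construction for $\alpha\ne1/2$ is a variant of the dumbbell in Cheeger (1970).

**Summary of results.** For $d\ge2$, the Gaussian kernel, and densities bounded above and below, the picture is as follows.

| Normalization | $2\le d\le5$ | $d\ge6$ |
|---|---|---|
| $\alpha\ne1/2$ | spectrum can collapse | spectrum can collapse |
| $\alpha=1/2$ | invariant under all foldings | spectrum can collapse |
| doubly stochastic | invariant under all foldings | invariant under all foldings |

These statements concern infinite data. The first two rows also hold for the eigenvalues computed from $n$ samples when $t\to0$ and $nt^{d/2}\gg(\log n)^{1+d/2}$.

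**Main points and observations:**

**1. One singular point suffices.** The same folding defeats every $\alpha\ne1/2$, and every real $\alpha$ if $d\ge6$. The collapse occurs in the full limit $t\to0$, so it cannot be avoided by selecting a sequence of bandwidths.

**2. The origin of dimension six.** A folding can place a dense piece of the manifold near a sparse one. If their mass ratio is $\Lambda$, the $\alpha=1/2$ normalization can reduce the degree of the sparse piece to about $\Lambda^{-1/3}$, and essentially no further. As $\Lambda$ can approach $t^{-d/2}$, the slowest escape rate is about $t^{d/6-1}$. In dimension six a logarithmic factor decides the outcome, in favor of collapse.

**3. No bound on the number of creases.** The positive results allow finitely many edges, as in the original conjecture. They also allow dense sets of creases and layers that approach each other arbitrarily fast.

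## 2. Problem Setup

Let $\Omega$ be the closure of a connected, relatively compact Lipschitz domain in a smooth $d$-dimensional Riemannian manifold. Closed manifolds and rectangles are both allowed. Let $d_\Omega$ be its length metric. Let $\mu=p\,\mathrm{vol}$ be a probability measure, where $p$ is measurable and lies between two positive constants.

A *folding* is a continuous injective map $F:\Omega\to\mathbb R^N$ that preserves the length, finite or infinite, of every continuous curve. In particular, $F$ is 1-Lipschitz for $d_\Omega$.

**Graph Laplacian.** For $0<t\le1$ put
$$K_t(x,y)=e^{-|F(x)-F(y)|^2/t},\qquad q_t(x)=\int K_t(x,y)\,d\mu(y).$$
Since $F$ is 1-Lipschitz, there is $c>0$, independent of $F$, such that
$$ct^{d/2}\le q_t\le1.\tag{1}$$
For a positive continuous function $a_t$, define the weights, the degree and the Laplacian by
$$W_t(x,y)=a_t(x)K_t(x,y)a_t(y),\qquad m_t(x)=\int W_t(x,y)\,d\mu(y),$$
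$$L_tu(x)=\frac1{t\,m_t(x)}\int W_t(x,y)\big(u(x)-u(y)\big)\,d\mu(y).$$
The choice $a_t=q_t^{-\alpha}$, with $\alpha\in\mathbb R$, gives $L_t^\alpha$. Since $K_t$ is continuous, symmetric and strictly positive, there is also a unique positive continuous $a_t$ for which $m_t\equiv1$ (Borwein, Lewis and Nussbaum, 1994). This gives the doubly stochastic Laplacian $L_t^{\rm ds}$. The symmetric versions of these operators are conjugate to them and have the same spectra.

The operator $I-tL_t$ is compact and positive definite on $L^2(m_t\mu)$. The eigenvalues $0=\lambda_1(L_t)\le\lambda_2(L_t)\le\cdots$ are therefore the min-max values of
$$\mathcal R_t(u)=\frac{E_t(u)}{\int u^2m_t\,d\mu},\qquad E_t(u)=\frac1{2t}\iint W_t(x,y)\big(u(x)-u(y)\big)^2d\mu\,d\mu.$$

**Limit behavior.** For a smooth embedding and a smooth density, the limit of $L_t^\alpha$ found by Coifman and Lafon is
$$\Delta_\alpha=-\tfrac14\,p^{2\alpha-2}\operatorname{div}\big(p^{2-2\alpha}\nabla\,\cdot\,\big),$$
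with Neumann boundary conditions. In general we define $\Delta_\alpha$ by its quadratic form on $H^1(\Omega)$. It does not depend on $F$, its spectrum is discrete, and $\lambda_2(\Delta_\alpha)>0$.

We call $L^\alpha$ *folding invariant* if $\lambda_k(L_t^\alpha)\to\lambda_k(\Delta_\alpha)$ as $t\to0$, for every $k$ and every folding. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

## 3. Limit Analysis of Graph Laplacians on Folded Manifolds

Theorems 1 and 3 below show that, for $d\ge2$, the operator $L^\alpha$ is folding invariant exactly when $\alpha=1/2$ and $d\le5$.

### 3.1 Invariance: Dimension at Most Five

**Theorem 1.** *Let $d\le5$ and let $F$ be any folding. Then $\lambda_k(L_t^{1/2})\to\lambda_k(\Delta_{1/2})$ for every $k$. Along any sequence $t\to0$, normalized $k$-th eigenfunctions have a subsequence converging in $L^2(\mu)$ to a $k$-th eigenfunction of $\Delta_{1/2}$.*

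The proof is in Appendix A. It rests on the next lemma, which involves no manifold.

**Lemma 2.** *Let $\nu$ be a finite measure on $\mathbb R^N$. Put*
$$q(x)=\int e^{-|x-y|^2}d\nu(y),\qquad W(x,y)=\frac{e^{-|x-y|^2}}{\sqrt{q(x)q(y)}},\qquad m(x)=\int W(x,y)\,d\nu(y).$$
*For $x\in\operatorname{supp}\nu$ and $0<s<3$,*
$$\int W(x,y)e^{|x-y|^2/4}d\nu(y)\le C_N,\tag{2}$$
$$m(x)^{-s}\le C_{N,s}\frac{\nu(\mathbb R^N)}{\nu(B(x,1))},\qquad\int m^{-s}d\nu\le C_{N,s}\,\nu(\mathbb R^N).\tag{3}$$

**Proof.** Tile $\mathbb R^N$ by half-open cubes $Q$ of diameter one. For $y\in Q$ we have $q(y)\ge e^{-1}\nu(Q)$. By Cauchy–Schwarz, the square of the left side of (2) is at most
$$\int\frac{e^{-|x-y|^2/2}}{q(y)}\,d\nu(y)\le e\sum_Q\sup_{y\in Q}e^{-|x-y|^2/2},$$
which is bounded in terms of $N$.

For (3), define
$$\rho(x)=\nu(B(x,1)),\qquad H(x)=\int\Big(\frac2{1+|x-y|}\Big)^{N+1}d\nu(y),\qquad\Lambda=\frac{H(x)}{\rho(x)}\ge1.$$
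Let $R=C_0+2\sqrt{\log\Lambda}$. If $C_0=C_0(N)\ge1$ is large enough, then
$$\int_{|w-x|>R}e^{-(|w-x|-1)^2}d\nu(w)\le\frac{e^{-R^2/4}}{2e}H(x)\le\frac{\rho(x)}{2e}\le\frac{q(x)}2.\tag{4}$$
We bound $m(x)$ from below in two ways.

First take $y\in B(x,1)$. For $|w-x|\le R$ we have $|y-w|^2\ge|x-w|^2-2R$. With (4), this gives $q(y)\le2e^{2R}q(x)$. Integrating $W(x,\cdot)$ over $B(x,1)$ yields
$$m(x)\ge c\,e^{-R}\,\frac{\rho(x)}{q(x)}.\tag{5}$$

Next, (4) shows that at least half of $q(x)$ comes from $\{|y-x|\le R\}$. On that set, $q(y)\le CH(y)\le C(1+R)^{N+1}H(x)$. Hence
$$m(x)^2\ge c\,(1+R)^{-N-1}\,\frac{q(x)}{H(x)}.\tag{6}$$

Multiplying (5) and (6) eliminates $q(x)$:
$$m(x)^3\ge c\,e^{-R}(1+R)^{-N-1}\Lambda^{-1}\ge c_s\Lambda^{-3/s}.$$
Thus $m^{-s}\le CH/\rho$. The first bound in (3) follows from $H\le2^{N+1}\nu(\mathbb R^N)$. For the second, use $\rho\ge\nu(Q)$ on $Q$ to get
$$\int\frac H\rho\,d\nu\le\sum_Q\sup_QH\le C\nu(\mathbb R^N).\qquad\blacksquare$$

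The bound fails for every $s>3$. Place masses $1$ and $1/\Lambda$ at distance $\sigma$, where $e^{\sigma^2}=\Lambda^{2/3}$. At the lighter point $m\asymp\Lambda^{-1/3}$, so $\int m^{-s}d\nu\ge c\Lambda^{s/3-1}$. Step 4 below builds this configuration into a manifold.

### 3.2 Collapse: A Single Singular Point

**Theorem 3.** *Let $d\ge2$ and let $o$ be an interior point of $\Omega$. There is a folding $F:\Omega\to\mathbb R^N$, with $N$ depending only on $d$, which is a $C^\infty$ isometric embedding on $\Omega\setminus\{o\}$ and satisfies*
$$\lim_{t\to0}\lambda_k(L_t^\alpha)=0\qquad\text{for every }k$$
*for all $\alpha\ne1/2$. If $d\ge6$, this holds for $\alpha=1/2$ as well.*

**Proof.** If $u_1,\dots,u_k$ have disjoint supports, then for each pair $x,y$ at most two of the differences $u_i(x)-u_i(y)$ are nonzero. Therefore
$$\lambda_k(L_t)\le2\max_i\mathcal R_t(u_i).\tag{7}$$
We will construct such functions in small balls accumulating at $o$.

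**Step 1: from short maps to foldings.** We use the following form of Nash's theorem (Gromov, 1986, §3.1.7; see also Günther, 1991). Let $V$ be a smooth Riemannian $d$-manifold, possibly noncompact, and let $\delta>0$ be continuous on $V$. Then $V$ has a smooth isometric immersion $G'$ with $|G'|<\delta$ into a Euclidean space whose dimension depends only on $d$.

Suppose $f:\Omega\to\mathbb R^\ell$ is continuous, vanishes at $o$ and near $\partial\Omega$, and is smooth off $o$ with $\|df\|\le1/2$. We claim that, for any positive continuous $\delta$ on $\Omega\setminus\{o\}$, there is a folding
$$F=(f,G),\qquad|G|\le\delta,$$
that is smooth off $o$.

Let $V$ be the surrounding manifold with $o$ removed. Extend $f$ by zero. Extend $\delta$ to a positive continuous function on $V$, and decrease it so that it tends to zero at $o$. Take a smooth embedding $e:V\to\mathbb R^{2d+1}$ and put $\iota=\eta\,(1,e)$. A partition of unity with small coefficients provides a smooth $\eta>0$ for which $|\iota|\le\delta/2$ and $\|d\iota\|\le1/2$. The map $\iota$ is injective and never zero.

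Subtract from the metric of $V$ the forms induced by $f$ and $\iota$. What remains is a Riemannian metric, and we realize it by an immersion $G'$ with $|G'|<\delta/2$. Set $G=(\iota,G')$ and $G(o)=0$. Then $F$ is continuous and injective, and it is a smooth isometric embedding off $o$. The length of any curve is the sum of the lengths of its excursions from a given point. Hence $F$ also preserves the lengths of curves through $o$, and the claim follows.

**Step 2: placing local models.** In a chart centered at $o$, choose balls $B_j$ with disjoint closures that avoid $o$ and converge to it. Let $B_j$ have radius $3r_j$, where $r_j=c_0j^{-2}$. On $B_j$ we use coordinates centered at its center.

Fix smooth cutoffs $\chi_1,\chi_2$, with $\chi_i=1$ on $\{|x|\le i\}$ and support in $\{|x|<i+1\}$. Put $v_j=(\cos\frac1j,\sin\frac1j)$ and
$$f(x)=\Big(\kappa r_j\,\chi_1(x/r_j)\,v_j,\ \ \chi_2(x/r_j)\,g_j(x)\Big)\quad\text{on }B_j,$$
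with $f=0$ elsewhere. The smooth models $g_j$ are defined below, and are padded with zeros to have a common target dimension. They satisfy $|g_j|\le C\kappa r_j$ and $\|dg_j\|\le C\kappa$ on $B_j$. For a small fixed $\kappa>0$, Step 1 therefore applies. It lets us prescribe a positive upper bound for $|G|$ on each $B_j$ separately.

Write $r=r_j$ and $g=g_j$, and suppose that $|G|^2\le t$ on $B_j$. For $x\in B_j$ with $|x|\le r$,
$$\begin{aligned}
K_t(x,y)&\le e^{-|g(x)-g(y)|^2/t}&&\text{if }y\in B_j,\ |y|\le2r,\\
K_t(x,y)&\ge e^{-4}e^{-|g(x)-g(y)|^2/t}&&\text{if }y\in B_j,\ |y|\le r,\\
K_t(x,y)&\le e^{-cj^{-8}/t}&&\text{for all other }y\in\Omega.
\end{aligned}\tag{8}$$
The last line holds because $\kappa r_jv_j$ is at distance at least $cj^{-4}$ from every line $\mathbb Rv_i$ with $i\ne j$.

Fix a smooth nondecreasing function $h$ with $h=1/4$ on $[0,1/5]$ and $h(\tau)=\tau$ for $\tau\ge1/3$.

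**Step 3: even $j$, for $\alpha\ne1/2$.** Write $\xi=x/r$. Let $\zeta$ be a cutoff equal to one on $\{|\xi|\le1/20\}$ and supported in $\{|\xi|<1/10\}$. Define
$$g(x)=\kappa r\,\big(h(|\xi|),\ \zeta(\xi),\ \zeta(\xi)\xi\big).$$
In this step $\varepsilon=\sqrt t$ and $|\alpha|\le j$. Constants may depend on $j$, but not on $t$, $\alpha$ or $G$. By (1) and (8):

- On $P=\{|\xi|\le1/20\}$ we have $q_t\asymp\varepsilon^d$, since $|g(x)-g(y)|\ge c|x-y|$ for $x\in P$ and $|y|\le2r$.
- On $A=\{1/10\le|\xi|\le1/5\}$ we have $q_t\asymp1$, since $g$ is constant there.
- On $Z=\{2/5\le|\xi|\le1\}$ we have $q_t\asymp\varepsilon$, since $g$ records only the radius there.

Let $u_j$ equal one for $|\xi|\le1/2$, decrease linearly in $|\xi|$ to zero at $|\xi|=3/4$, and vanish on the rest of $\Omega$. A pair with $u_j(x)\ne u_j(y)$ either lies in $Z\times Z$ or has $K_t(x,y)\le e^{-c/t}$. By (1), pairs of the second kind contribute an exponentially small amount. Hence
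$$E_t(u_j)\le\frac{C\varepsilon^{-2\alpha}}t\int_{\mathbb R}\tau^2e^{-c\tau^2/t}d\tau+Ce^{-c/t}\le C\varepsilon^{1-2\alpha}.$$
Integrating $W_t$ over $A\times A$ and $P\times P$ gives
$$\int u_j^2m_t\,d\mu\ge c\big(1+\varepsilon^{d(1-2\alpha)}\big).$$
Use the first term when $\alpha<1/2$ and the second when $\alpha>1/2$. Since $d\ge2$, we obtain $\mathcal R_t(u_j)\le C\varepsilon^{|1-2\alpha|}$.

Consequently there are numbers $T_j\downarrow0$, indexed by even $j$ and independent of $G$, such that
$$\mathcal R_t(u_j)\le\frac1j\qquad\text{if }\ \sup_{B_j}|G|^2\le t\le T_j,\quad|\alpha|\le j,\quad|\alpha-\tfrac12|\ge\tfrac1j.\tag{9}$$

**Step 4: odd $j$, for $\alpha=1/2$ and $d\ge6$.** We collapse one ball to the origin. The boundary of a second, much smaller ball is wrapped around the origin at the distance found after Lemma 2.

In this step constants do not depend on $j$, and $j$ is large. For the finitely many remaining odd $j$, and for all odd $j$ if $d\le5$, take $g_j=0$. Put
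$$t_j=e^{-\sqrt j},\qquad\varepsilon=\sqrt{t_j},\qquad\Lambda=(r/\varepsilon)^d,\qquad\sigma^2=\tfrac23t_j\log\Lambda,\qquad R=j^5\varepsilon.$$
Then $\log\Lambda\asymp\sqrt j$ and $\sigma\asymp j^{1/4}\varepsilon$. Both $\sigma$ and $R$ decay faster than every power of $1/j$.

Fix $D>0$, on which constants may depend, and assume
$$\sup_{B_j}|G|^2\le t_j\le t\le t_je^{D/\sqrt j}.\tag{10}$$
In this range $t\asymp\varepsilon^2$ and $e^{\sigma^2/t}\asymp\Lambda^{2/3}$.

Define $\Phi:\mathbb R^d\to\mathbb C^{41d}$ by
$$\Phi(x)=\frac\sigma{\sqrt{41d}}\Big(\exp\frac{\mathrm i\kappa x_l}{\sigma j^{b/8}}\Big)_{1\le l\le d,\ 0\le b\le40}.$$
This map is $\kappa$-Lipschitz and $|\Phi|\equiv\sigma$. If $|x-y|_\infty\le\sigma$, the components with $b=0$ give $|\Phi(x)-\Phi(y)|\ge c|x-y|$. If $\sigma j^{(b-1)/8}<|x-y|_\infty\le\sigma j^{b/8}$ with $1\le b\le40$, those with index $b$ give
$$|\Phi(x)-\Phi(y)|\ge c\sigma j^{-1/8}\ge c\varepsilon j^{1/8}.$$
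These cases cover $|x-y|\le4R$, so
$$\int_{|y-x|\le4R}e^{-|\Phi(x)-\Phi(y)|^2/t}dy\le C\varepsilon^d+CR^de^{-cj^{1/4}}\le C\varepsilon^d.\tag{11}$$

Choose $w$ with $|w|=r/2$. Let $\psi$ be a cutoff equal to one on $B(w,r/8)$ and supported in $B(w,r/4)$, with $0\le\psi\le1$ and $|\nabla\psi|\le C/r$. Define
$$g=(\psi\Phi,\ z),\qquad z(x)=\kappa R\,\big(h(|x-w|/R)-1\big)\big(1-\psi(-x)\big).$$
This model obeys the bounds required in Step 2. Let $S=B(w,R)$ and $u_j=\mathbf 1_S$. We have $z\le0$ on $S$ and $z\ge0$ off $S$. Also $z=\kappa(|x-w|-R)$ for $R/3\le|x-w|\le r/4$, and therefore
$$I:=\int_Se^{-z^2/2t}d\mu\le CR^{d-1}\varepsilon.$$

The map $g$ vanishes on $B(-w,r/8)$. By (8), $q_t(x)\ge cr^de^{-|g(x)|^2/t}$ for $|x|\le r$. Thus, for $|x|,|y|\le r$,
$$W_t(x,y)\le Cr^{-d}\exp\Big(\frac{|g(x)|^2+|g(y)|^2}{2t}-\frac{|g(x)-g(y)|^2}t\Big).\tag{12}$$
We estimate $tE_t(u_j)=\int_S\int_{\Omega\setminus S}W_t\,d\mu\,d\mu$ according to the position of $y$.

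*(a) $y\in B(w,2R)\setminus S$.* Since $z(x)z(y)\le0$, the exponent in (12) is at most
$$\frac{\sigma^2}t-\frac{z(x)^2}{2t}-\frac{|\Phi(x)-\Phi(y)|^2}t.$$
By (11), the contribution is at most $Cr^{-d}\Lambda^{2/3}\varepsilon^dI=C\Lambda^{-1/3}I$.

*(b) $|y|\le r$ and $y\notin B(w,r/4)$.* Here $\langle g(x),g(y)\rangle=z(x)z(y)\le0$. The exponent is at most $-|g(x)|^2/2t=-(\sigma^2+z(x)^2)/2t$. The contribution is again at most $C\Lambda^{-1/3}I$.

*(c) All other $y$.* Either $z(y)\ge\kappa R$ and the first line of (8) applies, or the last line applies. By (1), $W_t(x,y)\le Ce^{-cj^{10}}$. This is negligible, because $\log(1/t)=O(\sqrt j)$.

It follows that $E_t(u_j)\le Ct^{-1}\Lambda^{-1/3}R^{d-1}\varepsilon$.

For the denominator, let $x\in B(w,R/2)$. Then $z(x)\le-\kappa R/2$, so points outside $S$ contribute negligibly to $q_t(x)$. By (11), $q_t(x)\le C\varepsilon^d$. Since $F$ is 1-Lipschitz, integrating $W_t$ over $B(w,R/2)\times B(w,R/2)$ gives $\int_Sm_t\,d\mu\ge cR^d$. Under (10), and because $d\ge6$, we conclude that
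$$\mathcal R_t(u_j)\le\frac C{\varepsilon^2}\Big(\frac\varepsilon r\Big)^{d/3}\frac\varepsilon R\le\frac C{r^2j^5}\le\frac Cj.\tag{13}$$

**Step 5: covering every bandwidth.** Choose $G$ so that $|G|^2\le T_{2j}$ on $B_j$ for even $j$, and $|G|^2\le t_j$ on $B_j$ for odd $j$. Fix $k$.

Let $\alpha\ne1/2$ and $T_{i+2}<t\le T_i$, with $i$ even and large. Then (9) applies to every even $j$ with $i/2+1\le j\le i$. By (7), $\lambda_k(L_t^\alpha)\le4/i$.

Let $\alpha=1/2$, $d\ge6$ and $t_{i+1}<t\le t_i$, with $i$ large. The $k$ odd integers $j$ in $(i,i+2k]$ satisfy (10) with $D=2k$. By (7) and (13), $\lambda_k(L_t^{1/2})\le C_k/i$.

In both cases $i\to\infty$ as $t\to0$. $\blacksquare$

### 3.3 Invariance Again: Doubly Stochastic Weights

The $\alpha=1/2$ normalization is one step of the symmetric Sinkhorn iteration, which aims to make the degree constant. Making it exactly constant removes the restriction on the dimension.

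**Theorem 4.** *For every $d\ge1$ and every folding, the conclusions of Theorem 1 hold for $L_t^{\rm ds}$, with the same limit $\Delta_{1/2}$.*

The proof is in Appendix A.3.

## 4. Finite Samples

Let $L_{n,t}^\alpha$ be the matrix obtained by replacing $\mu$ with the empirical measure of independent samples $X_1,\dots,X_n$ from $\mu$.

**Theorem 5.** *Fix a folding, a real $\alpha$ and an index $k$. Suppose $t=t(n)\to0$ and $nt^{d/2}/(\log n)^{1+d/2}\to\infty$. Then almost surely*
$$\lambda_k(L_{n,t}^\alpha)=(1+o(1))\,\lambda_k(L_t^\alpha)+o(1).$$

The proof is in Appendix B. In this range of bandwidths, the eigenvalue limits in Theorems 1 and 3 therefore hold almost surely for the sampled graphs.

## 5. Discussion

Pointwise analysis at regular points cannot detect the failure in Theorem 3. If $p$ and $u$ are smooth, then $L_t^\alpha u(x)\to\Delta_\alpha u(x)$ at every interior point $x\ne o$, because the image is a smooth submanifold near $F(x)$. The spectrum is destroyed by functions whose supports shrink to $o$.

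On smooth data, the choice of $\alpha$ is usually viewed as a choice of how the density should enter the limit. For a uniform density, all choices give the same operator. Under folding they differ even then, since folded layers create variations of density at the scale of the kernel.

Our example uses high codimension and structure at infinitely many scales. It does not contradict the conjecture of Belkin et al. for finitely many creases. We have not treated the unnormalized operator, classified the normalizations for curves, or found the least ambient dimension in which collapse can occur.

## Appendix A. Proofs of the Invariance Theorems

The differential $dF_x$ is a linear isometry for almost every $x$. To see this, apply length preservation to coordinate segments in a countable dense set of directions and use Fubini's theorem. Let $\Pi_x$ be the orthogonal projection onto the image $T_x$ of $dF_x$. In this appendix,
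$$\xi=\frac{F(y)-F(x)}{\sqrt t},\qquad\Sigma_t(x)=\int W_t(x,y)\,\xi\xi^\top d\mu(y),\qquad b_t=\frac{\|\Sigma_t\|_{\rm op}}{m_t^2}.$$
Write $E(u)=\frac14\int|\nabla u|^2d\mu$ for the form of $\Delta_{1/2}$ on $L^2(\mu)$.

### A.1 A Criterion for Spectral Convergence

The first lemma is an instance of density in energy (Ambrosio, Gigli and Savaré, 2013). We give a direct proof using chain metrics, as in Petrunin (2011).

**Lemma 6.** *The functions $\varphi\circ F$, with $\varphi\in C_c^\infty(\mathbb R^N)$, are dense in $H^1(\Omega)$.*

**Proof.** Let $d_l(x,y)$ be the infimum of $\sum_i|F(x_i)-F(x_{i+1})|$ over chains in $\Omega$ from $x$ to $y$ in which each summand is at most $1/l$. These metrics increase with $l$, and $d_l\le d_\Omega$.

Join the images of nearly optimal chains by straight segments. By Arzelà–Ascoli, a subsequence converges to a curve in $F(\Omega)$ of length at most $\lim_ld_l(x,y)$. Its preimage is a continuous curve of the same length. Hence $d_l\uparrow d_\Omega$, and the convergence is uniform by Dini's theorem.

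Let $u$ be $L$-Lipschitz for $d_\Omega$, and put $u_l(x)=\min_y\,[u(y)+Ld_l(x,y)]$. These functions are $L$-Lipschitz and converge uniformly to $u$, so they converge weakly in $H^1$.

Each $u_l\circ F^{-1}$ is bounded and is $L$-Lipschitz on pairs at distance at most $1/l$. It is therefore Lipschitz on $F(\Omega)$. Extending, cutting off and mollifying shows that $u_l$ is a weak $H^1$ limit of functions $\varphi\circ F$. The lemma follows, because closed subspaces are weakly closed and Lipschitz functions are dense in $H^1(\Omega)$. $\blacksquare$

**Proposition 7.** *Suppose that, as $t\to0$:*

1. *$m_t$ is uniformly bounded and tends to $1$ in measure, $\Sigma_t\to\frac12\Pi$ in $L^1(\mu)$, and $\iint W_t|\xi|^3d\mu\,d\mu$ is bounded;*
2. *$t/\min m_t\to0$;*
3. *$b_t$ is bounded in $L^s(\mu)$ for some $s>\max(1,d/2)$.*

*Then the conclusions of Theorem 1 hold for $L_t$.*

**Proof.** *Upper bound.* For $\varphi\in C_c^\infty(\mathbb R^N)$, Taylor's formula and condition 1 give
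$$E_t(\varphi\circ F)=\frac12\int\nabla\varphi(F)^\top\Sigma_t\nabla\varphi(F)\,d\mu+O(\sqrt t)\longrightarrow E(\varphi\circ F).$$
The denominator of $\mathcal R_t$ tends to $\int(\varphi\circ F)^2d\mu$. Lemma 6 and the min-max principle imply $\limsup\lambda_k(L_t)\le\lambda_k(\Delta_{1/2})$.

*Compactness.* Suppose $E_t(u_t)$ and $\int u_t^2m_t\,d\mu$ are bounded along a sequence $t\to0$. Put $\tilde u_t=U_t\circ F$, where
$$U_t(v)=\frac{\int e^{-|v-F(y)|^2/t}a_t(y)u_t(y)\,d\mu(y)}{\int e^{-|v-F(y)|^2/t}a_t(y)\,d\mu(y)}.$$
Thus $\tilde u_t(x)$ is the mean of $u_t$ under the probability measure $W_t(x,\cdot)\mu/m_t(x)$. Differentiating gives
$$\nabla U_t(F(x))=\frac2{\sqrt t\,m_t(x)}\int W_t(x,y)\,\xi\,\big(u_t(y)-\tilde u_t(x)\big)\,d\mu(y).$$
Let $e_t(x)=\frac1{2t}\int W_t(x,y)(u_t(y)-u_t(x))^2d\mu(y)$, so that $\int e_t\,d\mu=E_t(u_t)$. Use Cauchy–Schwarz, the fact that the mean minimizes squared deviation, and $\|dF\|\le1$. Almost everywhere,
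$$|\nabla\tilde u_t|^2\le8b_te_t,\qquad m_t(u_t-\tilde u_t)^2\le2te_t.\tag{14}$$
By condition 2, $u_t-\tilde u_t\to0$ in $L^2(\mu)$.

By Hölder's inequality and condition 3, $\nabla\tilde u_t$ is bounded in $L^\gamma$, where $\gamma=2s/(s+1)$. Moreover, $\tilde u_t$ is bounded in $L^2$ on $\{m_t\ge1/2\}$, a set whose measure tends to one. The Poincaré inequality now bounds $\tilde u_t$ in $W^{1,\gamma}(\Omega)$.

Since $\gamma>\max(1,2d/(d+2))$, this space is reflexive and embeds compactly in $L^2$. Along a subsequence, $u_t\to u$ in $L^2(\mu)$ and $\nabla\tilde u_t\rightharpoonup\nabla u$ in $L^\gamma$.

*Lower bound.* Condition 1 gives $b_t\to1/2$ in measure. Pass to a subsequence along which this holds almost everywhere. On any set $A$ where the convergence is uniform, (14) and weak lower semicontinuity give $\frac14\int_A|\nabla u|^2d\mu\le\liminf E_t(u_t)$. By Egorov's theorem,
$$E(u)\le\liminf E_t(u_t).\tag{15}$$

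Apply compactness to the first $k$ orthonormal eigenfunctions of $L_t$. Their limits $u^{(1)},\dots,u^{(k)}$ are orthonormal in $L^2(\mu)$, by condition 1. Applying (15) to linear combinations gives $\lambda_k(\Delta_{1/2})\le\liminf\lambda_k(L_t)$. The initial sequence was arbitrary, so the eigenvalues converge.

Finally, (15) gives $E(u^{(i)})\le\lambda_i(\Delta_{1/2})$. With orthonormality, induction on $i$ shows that $u^{(i)}$ is an $i$-th eigenfunction. $\blacksquare$

### A.2 Proof of Theorem 1

Take $a_t=q_t^{-1/2}$. We first verify condition 1, which holds in every dimension.

By injectivity and the area formula, $\nu=F_*\mu$ is the $d$-dimensional Hausdorff measure on $F(\Omega)$ with density $p\circ F^{-1}$. The tangent plane theorem for rectifiable measures (Ambrosio, Fusco and Pallara, 2000, §2.11) gives, for almost every $x$, the vague convergence
$$\nu_{x,t}:=t^{-d/2}\nu\big(F(x)+\sqrt t\,\cdot\,\big)\longrightarrow p(x)\,\mathcal H^d|_{T_x}.$$
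At such a point $\nu_{x,t}(B(0,R))\le C_xR^d$ for all $R$ and $t$, which controls the Gaussian tails. Hence
$$\hat q_t(\xi):=\int e^{-|\xi-\xi'|^2}d\nu_{x,t}(\xi')\longrightarrow\pi^{d/2}p(x)e^{-\operatorname{dist}(\xi,T_x)^2}$$
locally uniformly. By (1), $\hat q_t\ge c$ on the support of $\nu_{x,t}$.

In the variable $\xi$, the measure $W_t(x,\cdot)\mu$ equals $e^{-|\xi|^2}(\hat q_t(0)\hat q_t(\xi))^{-1/2}\nu_{x,t}$. It therefore converges, together with its moments, to $\pi^{-d/2}e^{-|\xi|^2}\mathcal H^d|_{T_x}$. Thus $m_t\to1$ and $\Sigma_t\to\frac12\Pi$ almost everywhere.

Apply Lemma 2 to the image of $\mu$ under $F/\sqrt t$. By (2), every moment $\int W_t|\xi|^l\,d\mu(y)$ is bounded uniformly in $x$ and $t$. Condition 1 follows by dominated convergence.

Now let $d\le5$ and fix $5/2<s<s'<3$. An ambient ball of radius $\sqrt t$ centered on $F(\Omega)$ has mass at least $ct^{d/2}$. The first bound in (3) gives $m_t\ge ct^{d/(2s)}$. Since $d<2s$, condition 2 holds.

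By Jensen's inequality and (2), $\operatorname{tr}\Sigma_t/m_t\le4\log(C/m_t)$. Consequently
$$b_t^s\le\big(4m_t^{-1}\log(C/m_t)\big)^s\le Cm_t^{-s'}.$$
The second bound in (3) gives condition 3, and Proposition 7 applies. $\blacksquare$

### A.3 Proof of Theorem 4

Keep $W_t,m_t,\Sigma_t$ for the $\alpha=1/2$ quantities. Write $W_t^*,a_t^*,\Sigma_t^*$ for the doubly stochastic ones. The new degree is one, so condition 2 is immediate.

*Moments.* Partition $\Omega$ into the preimages $Q$ of a grid of cubes of diameter $\sqrt t$. Then
$$\Big(\int_Qa_t^*\,d\mu\Big)^2\le e\iint_{Q\times Q}W_t^*\,d\mu\,d\mu\le e\,\mu(Q).$$
Let $\delta_{QQ'}$ be the distance between the corresponding cubes. For every $l\ge0$,
$$\iint W_t^*|\xi|^l\,d\mu\,d\mu\le C_l\sum_{Q,Q'}e^{-\delta_{QQ'}^2/2t}\sqrt{\mu(Q)\mu(Q')}\le C_l'.\tag{16}$$
The last step uses $2\sqrt{\mu(Q)\mu(Q')}\le\mu(Q)+\mu(Q')$. By Jensen's inequality, condition 3 holds for every finite $s\ge1$.

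*Comparison.* Put $\theta=a_t^*\sqrt{q_t}$. Then $W_t^*(x,y)=\theta(x)W_t(x,y)\theta(y)$ and $\int W_t(x,y)\theta(y)\,d\mu(y)=1/\theta(x)$. The kernel $W_t$ is positive definite. Testing it on $\theta-1$ gives
$$\int(\theta-1)(\theta^{-1}-m_t)\,d\mu\ge0,$$
which rearranges to
$$\int\frac{(\theta\sqrt{m_t}-1)^2}\theta\,d\mu\le\int(1-\sqrt{m_t})^2d\mu.$$
By A.2, $m_t\to1$ boundedly almost everywhere, so $\theta\to1$ in measure. It follows that
$$\iint(W_t-W_t^*)_+\,d\mu\,d\mu\le2\int m_t(1-\theta)_+\,d\mu\to0.$$
The total masses of both kernels tend to one, so $\iint|W_t-W_t^*|\,d\mu\,d\mu\to0$. Cauchy–Schwarz and the fourth moment bounds from (2) and (16) give $\Sigma_t^*-\Sigma_t\to0$ in $L^1(\mu)$. Condition 1 follows, and Proposition 7 applies. $\blacksquare$

## Appendix B. Proof of Theorem 5

The hypothesis allows us to choose $\delta=\delta(n)$ with $n\delta^d/\log n\to\infty$ and $\delta^2\log n/t\to0$. The Voronoi cells of a maximal $\delta$-separated subset of $\Omega$ have diameter at most $2\delta$ and measure at least $c\delta^d$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely each cell $V$ contains $(1+o(1))n\mu(V)$ samples, uniformly in $V$.

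Divide each cell into sets $A_i$ of equal measure, one for each sample $X_i$ in the cell. Define $T=X_i$ on $A_i$. Let $\mu'$ have density $1/(n\mu(A_i))=1+o(1)$ with respect to $\mu$ on $A_i$, and put $K'(x,y)=K_t(Tx,Ty)$.

The $\alpha$-normalized operator built from $K'$ and $\mu'$ acts as $L_{n,t}^\alpha$ on functions that are constant on each $A_i$. It acts as $1/t$ on their orthogonal complement. The eigenvalues of $L_{n,t}^\alpha$ are at most $1/t$, so they are the first $n$ min-max values of this operator. We mark its associated quantities with primes.

Fix a large constant $D$. We have $|F(Tx)-F(x)|\le2\delta$. If $|F(x)-F(y)|^2\le4Dt\log n$, the choice of $\delta$ gives $K'=(1+o(1))K_t$ uniformly. For all other pairs, both kernels are at most $n^{-D}$ when $n$ is large.

By (1), eventually $1/n\le q_t\le1$, and hence $m_t\ge n^{-1-2|\alpha|}$. For large enough $D$ we obtain, uniformly,
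$$q'=(1+o(1))q_t,\qquad W'=(1+o(1))W_t+O(n^{2|\alpha|-D}),\qquad m'=(1+o(1))m_t.$$
Since eventually $1/t\le n^2$, it follows that
$$\mathcal R'(u)=(1+o(1))\,\mathcal R_t(u)+O(n^{3+4|\alpha|-D})$$
uniformly in $u\ne0$. Taking $D>3+4|\alpha|$ and applying the min-max principle proves the theorem. $\blacksquare$
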